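# No Small Semidefinite Relaxation Achieves Exact Recovery in the Unbalanced Asymmetric Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaudio and Prongpaophan conjectured that the asymmetric two-community stochastic block model has parameters at which exact recovery is possible, yet every semidefinite program (SDP) fails. We prove that this happens when the communities are sufficiently unequal, and that the critical size of the smaller community is $n/\log n$. Below this size, no relaxation of size $\exp(n^{1/6})$ has a better exact recovery threshold than sorting the vertices by degree, although a linear-time algorithm reaches the information-theoretic threshold. The bound is unconditional. It allows any constraints that do not depend on the graph, and any permutation-invariant score that is affine in the adjacency matrix. Above the critical size, and in the equal-size model for which the conjecture was posed, an explicit SDP reaches the information-theoretic threshold. Our main tool shows that a planted solution which is invisible to low-degree polynomials cannot be ruled out by any small SDP.

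## 1 Introduction

In the stochastic block model (SBM) [1], vertices belong to hidden communities, and each edge appears independently with a probability determined by the communities of its endpoints. Exact recovery asks for the community of every vertex. Abbe and Sandon [2] found its information-theoretic (IT) threshold for communities of linear size.

Semidefinite relaxations reach the IT threshold in several models. For two symmetric communities this was conjectured by Abbe, Bandeira, and Hall [3] and proved by Hajek, Wu, and Xu [4]. Extensions cover unequal sizes and more communities [5, 6]. Gaudio and Prongpaophan [7] studied the asymmetric model, in which the two communities have different internal densities. They showed that the SDP of [4] can fail above the threshold, found an obstruction to certifying its natural replacement, and conjectured that for some feasible parameters *any* SDP fails. Their conjecture raises the following question.

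> *Is there a block model in which exact recovery is possible, but not by any semidefinite relaxation of reasonable size?*

We show that there is. Two communities suffice, and recovery can even be possible in linear time. The deciding quantity is the size $K$ of the smaller community. For $K\gg n/\log n$, an SDP reaches the IT threshold. The same argument applies to equal sizes, so the conjecture is false as literally stated. For $K\ll n/\log n$, the conjectured failure occurs, and we determine the exact threshold of the whole class of relaxations of size at most $\exp(n^{1/6})$.

### 1.1 Further related work

Earlier impossibility results for block models concern particular SDPs. The closest is due to Hajek, Wu, and Xu [8], who showed that the standard SDP for one hidden community stops being optimal at $K\asymp n/\log n$. We show that no redesign of the relaxation moves this scale. Other negative results are those of Amini and Levina [9], and of Guo, Fang, and Lu [10] for logarithmically many communities. Lower bounds for the sum-of-squares hierarchy are known for planted clique [11] and densest subgraph [12].

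Lee, Raghavendra, and Steurer [13] proved the first superpolynomial size bounds against arbitrary SDPs for explicit problems. Exponential bounds for constraint satisfaction and related problems appeared recently [14, 15]. Our proof does not use these results, and we have not compared it in detail with the proofs in [14, 15]. Brown-Cohen and Raghavendra [16] proved bounds against arbitrary linear programs on random constraint satisfaction problems. We know of no earlier bound against arbitrary SDPs in a block model.

Several ideas below are borrowed. Using entropy to replace a positive semidefinite factor by low-degree squares is the strategy of [13]. Testing against a truncated likelihood ratio is pseudo-calibration [11, 16], and the link between SDPs and low-degree tests is developed in [17]. Quiet planting gives conditional hardness of certification in [18], and the low-degree threshold of block models is studied in [19]. The picture of degree-profile clouds comes from [7, 20].

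**Notation.** We identify a graph with its adjacency matrix $A$. For $X\subseteq[n]$, $e(X)$ is the number of edges inside $X$ and $\operatorname{vol}(X)$ is the sum of the degrees in $X$. Matrices carry the trace inner product, the Frobenius norm $\|\cdot\|_F$, and the operator norm $\|\cdot\|$. For a matrix-valued function of a random graph, $\|f\|_p=(\mathbb E\|f\|_F^p)^{1/p}$. We write PSD for positive semidefinite, and w.h.p. for "with probability $1-o(1)$". Logarithms are natural.

**Organization.** Section 2 states the results. Section 3 proves the lower bounds, Section 4 proves the complementary results, and Section 5 discusses what remains open.

## 2 Model and Main Results

Partition $[n]$ into $C_1$ and $C_2$, where $|C_1|=K$ satisfies $K=o(n)$ and $K=n^{1-o(1)}$. Fix $\alpha>\beta>0$ and $\gamma\in\mathbb R$. Edges appear independently, with probability $p_i$ inside $C_i$ and $q$ between the communities, where
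$$
p_1=\alpha\frac{\log n}{K},\qquad q=\beta\frac{\log n}{K},\qquad p_2=q-\gamma\sqrt{\frac{q\log n}{n}}.
$$
In this scaling, the edges from a vertex to each community carry order $\log n$ information about its label. The exception is $\gamma=0$, the planted dense subgraph model, where edges to $C_2$ carry none. All parameters are known. Put $d=nq$, so that $\log n\ll d=n^{o(1)}$, and define
$$
\mathsf{IT}=\max_{t\in[0,1]}\Big[t\alpha+(1-t)\beta-\alpha^t\beta^{1-t}+\tfrac12t(1-t)\gamma^2\Big],
$$
$$
\mathsf{SNR}=\frac{K^2(p_1-q)^2}{d}=\frac{(\alpha-\beta)^2}{\beta}\cdot\frac{K\log n}{n}.
$$

The phrase "any SDP" needs a definition, since a program computed from the graph in an arbitrary way could encode the answer. We use the standard notion of a relaxation [13, 16], and leave the choice of objective free.

**Definition 1 (Score).** A score is a function of $K$-subsets $X\subseteq[n]$ of the form
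$$
z_A(X)=s\,e(X)+h\operatorname{vol}(X),\qquad (s,h)\ne(0,0).
$$
The coefficients may depend on $n$ and on the parameters.

A pair of vertices meets $X$ in zero, one, or two points. Hence every function that is affine in $A$ and invariant under relabeling the vertices has this form, up to a term independent of $X$. This includes the log-likelihood and the objectives considered in [4, 7, 8].

**Definition 2 (Relaxation).** A relaxation of $z$ of size $r$ consists of:

- an affine map $M$ from a real affine space to the symmetric $r\times r$ matrices;
- for each candidate $X$, a point $Y_X$ with $M(Y_X)\succeq0$;
- for each graph $A$, an affine function $\ell_A$ with $\ell_A(Y_X)=z_A(X)$ for all $X$.

Neither $M$ nor the points $Y_X$ depend on $A$. Let $\operatorname{val}(A)=\sup\{\ell_A(Y):M(Y)\succeq0\}$. The relaxation *succeeds* if $Y_{C_1}$ is the unique maximizer, and *fails* if $\operatorname{val}(A)>z_A(C_1)$.

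Linear inequalities are diagonal blocks of $M$, and equality constraints are free. The constraints need not be symmetric or efficiently computable. Failure has the same meaning as in [7, Theorem 1]: the planted point is not optimal.

**Theorem 1.** *Suppose that $|\gamma|<\sqrt8$ and*
$$
\limsup_{n\to\infty}\mathsf{SNR}<\left(\frac{\sqrt8-|\gamma|}{\sqrt8+|\gamma|}\right)^2. \tag{1}
$$
*Then for every score, every relaxation of size at most $\exp(n^{1/6})$ fails w.h.p.*

This covers, for instance, the sum-of-squares hierarchy up to degree $n^{1/7}$. The next theorem shows what is achievable.

**Theorem 2.**

*(a) If $\mathsf{IT}<1$ and $C_1$ is uniformly random, every estimator is wrong w.h.p.*

*(b) If $\mathsf{IT}>1$ and $\gamma\ne0$, a linear-time algorithm recovers $C_1$ w.h.p.*

*(c) If $|\gamma|>\sqrt8$, a linear relaxation of size $2n$ succeeds w.h.p.*

*(d) If $\mathsf{IT}>1$ and $\mathsf{SNR}$ exceeds a constant depending on $\alpha,\beta,\gamma$, a relaxation of size $O(n^2)$ succeeds w.h.p. Such a relaxation also succeeds above the IT threshold in the equal-size model $\mathsf{SBM}(n,\alpha_1,\alpha_2,\beta)$ of [7], for all positive parameters with $\alpha_1\ne\alpha_2$.*

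For $\gamma\neq0$, the two theorems give the following sharp thresholds.

| | Any estimator | Linear time | Relaxations of size $\le\exp(n^{1/6})$ |
|---|---|---|---|
| $K\gg n/\log n$ | $\mathsf{IT}=1$ | $\mathsf{IT}=1$ | $\mathsf{IT}=1$ |
| $K\ll n/\log n$ | $\mathsf{IT}=1$ | $\mathsf{IT}=1$ | $\gamma^2/8=1$ |

The last entry does not involve $\alpha$, so relaxations fail arbitrarily far above the IT threshold. One concrete example is $\alpha=9$, $\beta=\gamma=1$, $K=\lfloor n/\log^2n\rfloor$.

For $\gamma=0$, condition (1) is the Kesten–Stigum condition $\mathsf{SNR}<1$. Belief propagation followed by voting achieves exact recovery when $\mathsf{IT}>1$ and $\mathsf{SNR}$ tends to a constant above $1/e$ [21]. It therefore beats every small relaxation for $1/e<\mathsf{SNR}<1$.

Theorem 1 follows from a general principle. Let $\mu$ be any law on graphs on $[n]$ with independent edges, each of probability in $(0,1)$. Let $f^{\le D}$ be the orthogonal projection of $f\in L^2(\mu)$ onto polynomials of degree at most $D$ in the edge variables. Let $\mathcal X$ be any finite set of candidates.

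**Definition 3 (Decoy).** A decoy is a finitely valued random variable $S$, together with a candidate $X(S)\in\mathcal X$ and a law $\mu_S$ on graphs. Put $L_S=d\mu_S/d\mu$. The decoy is *$D$-quiet* if, for an independent copy $S'$ of $S$,
$$
\mathbb E\,\big|\langle L_S^{\le D},L_{S'}^{\le D}\rangle_{L^2(\mu)}\big|\le n .
$$

**Theorem 3.** *For each $\tau\in(0,1]$ there is a constant $C_\tau$ with the following property. Let $z_A(X)=\sum_e c_e(X)A_e$, where $e$ ranges over pairs of vertices and $|c_e(X)|\le1$. Suppose a decoy is $D$-quiet, with $D\ge C_\tau\log^5(nr)$. Define*
$$
v=e^{-\tau}\,\mathbb E_S\mathbb E_{A\sim\mu_S}z_A(X(S))+(1-e^{-\tau})\,\mathbb E_S\mathbb E_{A\sim\mu}z_A(X(S)).
$$
*Then every relaxation of $z$ of size $r$ satisfies $\operatorname{val}(A)\ge v-3\Delta$ w.h.p. for $A\sim\mu$. Here $\Delta=\sqrt m\log n+\log^2n$, and $m$ is the expected number of edges under $\mu$.*

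## 3 Proof of Theorems 1 and 3

### 3.1 Proof Overview

Let $D_i(u)$ be the number of neighbors of $u$ in $C_i$.

**Definition 4 (Degree profile).** The profile of a vertex $u$ is
$$
(x_u,y_u)=\left(\frac{D_1(u)}{\log n},\ \frac{D_2(u)-(n-K)p_2}{\sqrt{d\log n}}\right).
$$

The profiles of $C_i$ fill the *cloud* $\{I_i\le1\}$, where for $x\ge 0$
$$
I_1(x,y)=x\log\frac x\alpha-x+\alpha+\frac{(y-\gamma)^2}2,\qquad I_2(x,y)=x\log\frac x\beta-x+\beta+\frac{y^2}2 .
$$
The *centers* of the clouds are $(\alpha,\gamma)$ and $(\beta,0)$.

A score corresponds to a direction in this plane. If that direction does not separate the clouds, a swap of two vertices improves the score, as in [7]. When $|\gamma|<\sqrt8$ the clouds overlap in the $y$ coordinate. A separating score must therefore put substantial positive weight on $e(X)$.

This weight exposes the relaxation to a decoy. Inside $C_2$ one can plant a set of about $K$ vertices, each with about $\sqrt d$ extra neighbors in the set, without low-degree polynomials noticing. By Theorem 3, every small relaxation behaves as if this set were present. The true community has an advantage of only order $\log n$ neighbors per vertex, and $\sqrt d\gg\log n$ exactly when $K\ll n/\log n$.

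To prove Theorem 3, we view the optimal dual certificate as a PSD-valued function of the graph. After a little noise, every such function is extremely close to a low-degree polynomial that is PSD on *every* graph. This polynomial can be evaluated on graphs that do contain the decoy, which bounds what the certificate can prove.

### 3.2 Main Proof

We use three lemmas, proved in Section 3.3.

**Lemma 1.** *Fix $\eta>0$ and $i\in\{1,2\}$. There is $c>0$ such that each of the following holds w.h.p.*

*(a) Every profile of $C_i$ is within $\eta$ of its cloud.*

*(b) All but $n^{1-c}$ profiles of $C_i$ are within $\eta$ of its center.*

*(c) For a fixed point with $I_i<1$, some profile of $C_i$ is within $\eta$ of that point.*

For a product law $\mu$ as above, let $T_\tau f$ be the average of $f$ after each edge variable is independently resampled with probability $1-e^{-\tau}$. Write $f=\sum_kf^{=k}$ for the orthogonal decomposition by degree. Then $T_\tau f=\sum_ke^{-\tau k}f^{=k}$.

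**Lemma 2.** *Fix $\tau\in(0,1]$. Let $P$ be a function of the graph whose values are $r\times r$ matrices with $0\preceq P\preceq \mathbf I$. For every $t\ge\max(2,\log r)$ there is a matrix polynomial $R$ of degree $O_\tau(t^5)$ such that $R(A)\succeq0$ for every $A$, and*
$$
\|T_\tau P-R\|_2\le e^{-t}.
$$

**Proof of Theorem 3.**

*Step 1: concentration.* Restrict the relaxation to the affine hull of the points $Y_X$. There, an affine function is determined by its values at those points. So $\ell_A=\sum_eA_e\ell_e$, where $\ell_e$ is the objective for the graph with the single edge $e$.

Add the constraints $-1\le\ell_e\le1$ and the trivial constraint $1\ge0$. These changes keep every $Y_X$ feasible and can only decrease $\operatorname{val}$. The size is now at most $r'=r+n^2$.

Changing one edge now changes $\operatorname{val}$ by at most $1$. Its edge-exposure martingale therefore has increments bounded by $1$ and total conditional variance at most $m$. Freedman's inequality [22] gives
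$$
\mathbb P\big(|\operatorname{val}-\mathbb E\operatorname{val}|\ge\Delta\big)\le2\exp\Big(-\frac{\Delta^2}{2(m+\Delta)}\Big)\le 2e^{-(\log^2n)/2}. \tag{2}
$$
Put $c=\mathbb E\operatorname{val}+\Delta$ and $\mathcal G=\{A:\operatorname{val}(A)\le c\}$. Note that $|c|\le n^2$. By (2), it suffices to prove $c\ge v-o(1)$.

*Step 2: factorization.* This step is standard [23, 24]. Discard the common kernel of the matrices $M(Y_X)$, which makes their average positive definite. Let $\bar Y$ maximize $\det M$ over the convex hull of the $Y_X$. Apply a congruence so that $M(\bar Y)=\mathbf I$, and put $Q(X)=M(Y_X)$. Differentiating $\log\det M$ at $\bar Y$ toward $Y_X$ gives $\operatorname{tr}Q(X)\le r'$. Hence $\|Q(X)\|_F\le r'$.

The point $\bar Y$ is strictly feasible. For $A\in\mathcal G$, strong duality gives $P(A)\succeq0$ with $c-\ell_A(Y)=\langle P(A),M(Y)\rangle$ for all $Y$. The trivial constraint absorbs the constant $c-\operatorname{val}(A)$. Evaluating at $\bar Y$ gives $\operatorname{tr}P(A)\le2n^2$. Set $P=0$ outside $\mathcal G$. Then
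$$
\mathbb 1_{\mathcal G}(A)\,\big(c-z_A(X)\big)=\langle P(A),Q(X)\rangle\qquad\text{for all }A\text{ and }X. \tag{3}
$$

*Step 3: testing against the decoy.* For a function $f(A,S)$, define
$$
\Psi(f)=\mathbb E_S\,\mathbb E_{A\sim\mu}\big[L_S^{\le D}(A)f(A,S)\big].
$$
This functional has two properties.

(i) If $f$ has degree at most $D$ in $A$, then $\Psi(f)=\mathbb E_S\mathbb E_{A\sim\mu_S}f(A,S)$.

(ii) If $f=\langle g(A),\varphi(S)\rangle$ and $\|\varphi(S)\|_F\le1$ always, then $|\Psi(f)|\le\sqrt n\,\|g\|_2$.

Property (i) follows from the definition of the projection. Property (ii) follows from Cauchy–Schwarz, because quietness gives
$$
\big\|\mathbb E_S[L_S^{\le D}\varphi(S)]\big\|_2^2=\mathbb E\big[\langle L_S^{\le D},L_{S'}^{\le D}\rangle\,\langle\varphi(S),\varphi(S')\rangle\big]\le n.
$$

Substitute $X=X(S)$ in (3), apply $T_\tau$ in the variable $A$, and then apply $\Psi$.

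For the right side, apply Lemma 2 to $P/(2n^2)$ with $t=6\log(nr)$. If $C_\tau$ is large enough, we obtain a PSD-valued $R$ of degree at most $D$ with $\|T_\tau P-R\|_2\le2n^2e^{-t}$. By (i), $\Psi(\langle R,Q\rangle)\ge0$. By (ii), the right side is therefore at least $-2n^{5/2}r'e^{-t}=-o(1)$.

For the left side, write $\mathbb 1_{\mathcal G}=1-\mathbb 1_{\mathcal G^c}$. Since $T_\tau A_e=e^{-\tau}A_e+(1-e^{-\tau})\mathbb E_\mu A_e$, property (i) gives $\Psi(T_\tau(c-z))=c-v$. Apply (ii) separately to each term of
$$
c\,T_\tau\mathbb 1_{\mathcal G^c}-\sum_ec_e(X(S))\,T_\tau(A_e\mathbb 1_{\mathcal G^c}).
$$
Their total contribution is at most $2n^{5/2}\mu(\mathcal G^c)^{1/2}$ in absolute value, which is $o(1)$ by (2). Hence $c-v\ge-o(1)$. ∎

We now build the decoy for the block model. Fix $C_1$ and let $\mu$ be the law of the graph. Fix $\varepsilon\in(0,1)$ and put
$$
N=n-K,\qquad \nu=(1-\varepsilon)\frac KN,\qquad \kappa=(1-\varepsilon)\sqrt{\frac{p_2(1-p_2)}N}.
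$$
Let $S$ contain each vertex of $C_2$ independently with probability $\nu$, and set
$$
\xi_u=\frac{\mathbb 1\{u\in S\}-\nu}{\sqrt{\nu(1-\nu)}}\qquad(u\in C_2).
$$
Under $\mu_S$, edges are independent. A pair $u,v\in C_2$ has edge probability $p_2+\kappa\xi_u\xi_v$, and all other probabilities are unchanged. These are valid probabilities for large $n$, because $-1\le\xi_u\xi_v\le1/\nu$, $\kappa=o(p_2)$, and $\kappa/\nu=o(1)$. Let $X(S)$ be a $K$-subset of $C_2$, chosen to contain $S$ whenever $|S|\le K$.

**Lemma 3.** *For large $n$, this decoy is $\lfloor n^{0.85}\rfloor$-quiet.*

**Proof of Theorem 1.** Put $a=s\log n$ and $b=h\sqrt{d\log n}$, and rescale the score so that $a^2+b^2=1$. Every edge then has a coefficient of absolute value at most $|s|+2|h|\le1$. By passing to subsequences, we may assume that $(a,b)$ converges. The two cases below refer to its limit.

For $u\in C_1$ and $w\in C_2$ with bounded profiles, a swap changes the score by
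$$
s\big(D_1(w)-D_1(u)-A_{uw}\big)+h(\deg w-\deg u)=a(x_w-x_u)+b(y_w-y_u)+o(1). \tag{4}
$$
Here we used $\log n=o(d)$.

*Case 1: $a(\alpha-\beta)<(\sqrt8-|\gamma|)|b|$.* Choose $y$ with $|y|$ slightly below $\sqrt2$ and $by\ge0$. By Lemma 1(c), w.h.p. there is $u\in C_1$ with profile close to $(\alpha,\gamma-y)$, and $w\in C_2$ with profile close to $(\beta,y)$. So (4) can be made arbitrarily close to
$$
\sqrt8\,|b|-b\gamma-a(\alpha-\beta)>0.
$$
The swapped set gives a feasible point with a larger objective, and the relaxation fails.

*Case 2: $a(\alpha-\beta)\ge(\sqrt8-|\gamma|)|b|$.* In this case $a>0$, and
$$
a(\alpha-\beta)+2b\gamma\le a(\alpha-\beta)\,\frac{\sqrt8+|\gamma|}{\sqrt8-|\gamma|}. \tag{5}
$$
Let $\bar d$ be the expected degree in $C_2$. The expected degree in $C_1$ is $\bar d+(\gamma+o(1))\sqrt{d\log n}$. Therefore, for every $K$-subset $X\subseteq C_2$,
$$
\mathbb E_\mu z_A(C_1)=hK\bar d+K\Big(\frac{a\alpha}2+b\gamma+o(1)\Big),\qquad \mathbb E_\mu z_A(X)=hK\bar d+K\Big(\frac{a\beta}2+o(1)\Big). \tag{6}
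$$
Passing from $\mu$ to $\mu_S$ increases the expected score of $X=X(S)$ by
$$
s\kappa\sum_{\{u,w\}\subseteq X}\xi_u\xi_w+h\kappa\sum_{u\in X}\ \sum_{w\in C_2\setminus\{u\}}\xi_u\xi_w. \tag{7}
$$
Except with probability $e^{-n^{0.1}}$, we have $\big||S|-\nu N\big|\le n^{0.6}$. The exceptional event contributes $o(1)$ to the expectation of (7). Outside that event, $S\subseteq X$ and
$$
\sum_{u\in X}\xi_u=(1+o(1))N\sqrt\nu,\qquad \sum_{u\in C_2}\xi_u=O(n^{0.61}),\qquad\sum_{u\in C_2}\xi_u^2=O(n).
$$
The first term of (7) is then $(1+o(1))(1-\varepsilon)^2sK\sqrt d/2$. Since $\kappa=n^{-1+o(1)}$, the second term is $O(n^{0.62})=o(K)$.

Take $\tau=\varepsilon$, and note that $\sqrt d/\log n=(\alpha-\beta)/\sqrt{\mathsf{SNR}}$. By (6) and (7), the quantity $v$ of Theorem 3 satisfies
$$
v-\mathbb E_\mu z_A(C_1)=\frac K2\left[a(\alpha-\beta)\frac{e^{-\varepsilon}(1-\varepsilon)^2+o(1)}{\sqrt{\mathsf{SNR}}}-a(\alpha-\beta)-2b\gamma+o(1)\right].
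$$
By (1) and (5), this is $\Omega(K)$ when $\varepsilon$ is small enough.

We have $\log^5(nr)=O(n^{5/6})=o(n^{0.85})$, so Theorem 3 applies by Lemma 3. Since $m=n^{1+o(1)}$, we have $\Delta=o(K)$. The variance of $z_A(C_1)$ is at most $m=o(K^2)$. Thus w.h.p. $\operatorname{val}(A)\ge z_A(C_1)+\Omega(K)$. ∎

### 3.3 Proofs of Helper Lemmas

**Proof of Lemma 1.** The variables $D_1(u)$ and $D_2(u)$ are independent binomials. Since $\log n=o(d)$, for $u\in C_1$ and fixed $\lambda,\lambda'\in\mathbb R$,
$$
\frac1{\log n}\log\mathbb E\,n^{\lambda x_u+\lambda'y_u}\longrightarrow\alpha(e^\lambda-1)+\gamma\lambda'+\frac{\lambda'^2}2 .
$$
For $u\in C_2$ the same holds with $(\beta,0)$ in place of $(\alpha,\gamma)$. The Legendre transforms of these limits are $I_1$ and $I_2$.

By the Gärtner–Ellis theorem [25], a profile of $C_i$ lies in a fixed closed set $F$ with probability at most $n^{-\inf_FI_i+o(1)}$. The matching lower bound holds for open sets. The functions $I_i$ have compact sublevel sets, so a union bound gives (a) and Markov's inequality gives (b).

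For (c), choose $\delta>0$ with $I_i<1-2\delta$ at the given point, and fix $J\subseteq C_i$ of size $\lfloor n^{1-\delta}\rfloor$. Omit the edges inside $J$. The resulting profiles of the vertices of $J$ are independent and obey the same estimates. Each is within $\eta/2$ of the point with probability at least $n^{-1+2\delta}$, so w.h.p. at least one is.

All edge probabilities are $n^{-1+o(1)}$, so w.h.p. no vertex has more than $2/\delta$ neighbors in $J$. Restoring the omitted edges therefore moves each profile by $o(1)$. ∎

For Lemma 2, write $T_\tau=e^{-\tau\mathcal L}$, where $\mathcal Lf=\sum_kkf^{=k}$. Let $A^e$ be $A$ with the pair $e$ resampled. The Dirichlet form is
$$
\mathcal E(f,g)=\mathbb E\langle\mathcal Lf,g\rangle=\frac12\sum_e\mathbb E\big\langle f(A)-f(A^e),\,g(A)-g(A^e)\big\rangle. \tag{8}
$$
We will square our approximants, so we need polynomial approximation in $L^4$. The next lemma combines the sector bound of Liskevich and Perelmuter [26] with a change of complex variable of the kind used in [27]. We include a full proof.

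**Lemma 4.** *Let $V$ take values in the real symmetric matrices, let $\delta\in(0,1]$, and let $D\ge 0$ be an integer. There is a polynomial $U$ of degree at most $D$, with real symmetric values, such that*
$$
\|T_\delta V-U\|_4\le36\,\delta^{-2}e^{-\delta^2D/36}\,\|V\|_4 .
$$

**Proof.** We first show that $T_z$ is a contraction on $L^4$ for complex $z$ with $|\arg z|\le\pi/3$.

Let $f$ have complex matrix values, and consider one term of (8) with $g=\|f\|_F^2f$. Write the two values of $f$ as $u+w$ and $u-w$, and let $\langle w,u\rangle=\rho+i\rho'$. The term equals
$$
4\big(\|u\|_F^2+\|w\|_F^2\big)\|w\|_F^2+8\rho(\rho+i\rho').
$$
By Cauchy–Schwarz, its real part is at least $12\rho^2+4\rho'^2\ge8\sqrt3\,|\rho\rho'|$. Its imaginary part is $8\rho\rho'$. So every term, and hence $\mathcal E(f,\|f\|_F^2f)$, lies in the sector $|\arg|\le\pi/6$. For $f=T_{\theta z}V$ with $\theta\ge0$, it follows that
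$$
\frac{d}{d\theta}\|f\|_4^4=-4\operatorname{Re}\big[z\,\mathcal E(f,\|f\|_F^2f)\big]\le0.
$$
This proves the contraction property.

On the closed unit disk, define
$$
\phi(\zeta)=\zeta e^{-5\sqrt{1-\zeta}},\qquad G(\zeta)=\sum_k\phi(\zeta)^kV^{=k}.
$$
The function $G$ is analytic inside the disk and continuous on its closure. Write its Taylor series as $\sum_j\zeta^jU_j$. Since $\phi(0)=0$ and $\phi$ has real Taylor coefficients, $U_j$ has degree at most $j$ and real symmetric values.

Let $\zeta=e^{i\theta}$ with $|\theta|\le\pi$. Then $G(\zeta)=T_zV$ for $z=5\sqrt{1-\zeta}-i\theta$. Put $\rho=\operatorname{Re}\sqrt{1-\zeta}$. Because $\operatorname{Re}(1-\zeta)\ge0$, we have $|\operatorname{Im}\sqrt{1-\zeta}|\le\rho$, and
$$
|\theta|\le\frac\pi2|1-\zeta|\le\frac{\pi}{\sqrt2}|1-\zeta|^{1/2}\le\pi\rho.
$$
Thus $|\operatorname{Im}z|\le(5+\pi)\rho\le\sqrt3\operatorname{Re}z$. So $\|G(\zeta)\|_4\le\|V\|_4$ on the unit circle, and Cauchy's formula gives $\|U_j\|_4\le\|V\|_4$ for every $j$.

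Choose $\lambda>0$ with $\phi(e^{-\lambda})=e^{-\delta}$, that is, $\delta=\lambda+5\sqrt{1-e^{-\lambda}}$. Then $\lambda\le1$ and $\delta\le6\sqrt\lambda$. We have $T_\delta V=\sum_je^{-\lambda j}U_j$. Let $U$ be the sum of the terms with $j\le D$. The error is at most $\lambda^{-1}e^{-\lambda D}\|V\|_4$, and $\lambda\ge\delta^2/36$. ∎

**Proof of Lemma 2.** We repeatedly subtract a square, leaving a PSD remainder with at most half the expected trace. Put
$$
J=\lceil6t\rceil,\qquad\eta=\frac{\tau}{2J},\qquad\delta=\frac{\eta}{4t}.
$$

*One round.* Let $0\preceq H\preceq\mathbf I$ have mass $w=\mathbb E\operatorname{tr}H>e^{-3t}$. For $u>0$, all values of $H_u=T_uH$ have the same kernel, namely the common kernel of the values of $H$. We take logarithms on its orthogonal complement.

Let $B,B'$ be positive definite, with orthonormal eigenpairs $(b_i,v_i)$ and $(b_j',v_j')$. The scalar inequality $(b-b')(\log b-\log b')\ge4(\sqrt b-\sqrt{b'})^2$ gives
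$$
\langle B-B',\log B-\log B'\rangle=\sum_{i,j}(b_i-b_j')(\log b_i-\log b_j')\langle v_i,v_j'\rangle^2\ge4\big\|\sqrt B-\sqrt{B'}\big\|_F^2 .
$$
With (8), this yields a matrix form of the Stroock–Varopoulos inequality:
$$
\frac d{du}\,\mathbb E\operatorname{tr}(H_u\log H_u)=-\mathcal E(H_u,\log H_u)\le-4\,\mathcal E\big(\sqrt{H_u},\sqrt{H_u}\big).
$$
The quantity $\mathbb E\operatorname{tr}(H_u\log H_u)$ is at most $0$, because $H_u\preceq\mathbf I$. By Jensen's inequality, it is at least $w\log(w/r)\ge-4tw$. Integrating over $(0,\eta]$, we find $u\in(0,\eta]$ for which $V=\sqrt{H_u}$ satisfies $\mathcal E(V,V)\le tw/\eta$. Define
$$
W=T_\delta V,\qquad H'=T_\delta(V^2)-W^2 .
$$
At each graph $A$, the matrix $H'(A)$ is the average of $(V(A')-W(A))^2$ over a noisy copy $A'$ of $A$. Hence $H'\succeq0$. Also $H'\preceq T_{u+\delta}H\preceq\mathbf I$. Finally,
$$
\mathbb E\operatorname{tr}H'=\sum_k(1-e^{-2\delta k})\|V^{=k}\|_2^2\le2\delta\,\mathcal E(V,V)\le\frac w2 .
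$$
We have written $T_{u+\delta}H=W^2+H'$, where $0\preceq H'\preceq\mathbf I$ and $H'$ has at most half the mass of $H$.

*Iteration.* Start from $H=P$, whose mass is at most $r\le e^t$. Repeat the round on the remainder until its mass is at most $e^{-3t}$. This takes at most $J$ rounds, and the total noise time is at most $J(\eta+\delta)\le\tau$. Therefore
$$
T_\tau P=\sum_jT_{\tau_j}(W_j^2)+T_{\tau'}H^\ast
$$
for some $\tau_j,\tau'\ge0$. Here $W_j=T_\delta V_j$ with $\|V_j\|_4\le\sqrt r$, and $\|H^\ast\|_2^2\le\mathbb E\operatorname{tr}H^\ast\le e^{-3t}$.

By Lemma 4, there are symmetric-valued polynomials $U_j$ of degree $O_\tau(t/\delta^2)=O_\tau(t^5)$ with $\|W_j-U_j\|_4\le e^{-5t}$. Put $R=\sum_jT_{\tau_j}(U_j^2)$. The noise operator preserves positive semidefiniteness and does not raise degrees. So $R$ is PSD everywhere and has degree $O_\tau(t^5)$. By Hölder's inequality,
$$
\|W_j^2-U_j^2\|_2\le\|W_j-U_j\|_4\big(\|W_j\|_4+\|U_j\|_4\big)\le3e^{-9t/2}.
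$$
Thus $\|T_\tau P-R\|_2\le3Je^{-9t/2}+e^{-3t/2}\le e^{-t}$. ∎

**Proof of Lemma 3.** Put $\chi_{uv}=(A_{uv}-p_2)/\sqrt{p_2(1-p_2)}$. Products of distinct $\chi_{uv}$ are orthonormal, and
$$
L_S=\prod_{\{u,v\}\subseteq C_2}\Big(1+\frac{1-\varepsilon}{\sqrt N}\,\xi_u\xi_v\chi_{uv}\Big).
$$
Let $\xi'$ correspond to $S'$, and put $\omega_u=\xi_u\xi'_u$. The $\omega_u$ are independent, have mean $0$ and variance $1$, and are bounded by $1/\nu=n^{o(1)}$. The inner product $\langle L_S^{\le D},L_{S'}^{\le D}\rangle$ is the sum of the coefficients of $\zeta^0,\dots,\zeta^D$ in
$$
\Pi(\zeta)=\prod_{u<v}(1+\zeta g_{uv}),\qquad g_{uv}=\frac{(1-\varepsilon)^2}{N}\,\omega_u\omega_v .
$$
Let $Z=N^{-1/2}\sum_u\omega_u$ and $Z_2=N^{-1}\sum_u\omega_u^2$. Then
$$
\sum_{u<v}g_{uv}=\tfrac12(1-\varepsilon)^2(Z^2-Z_2),\qquad\sum_{u<v}g_{uv}^2\le\tfrac12(1-\varepsilon)^4Z_2^2 .
$$
Bernstein's inequality gives, uniformly for $0\le x\le n^{0.45}$,
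$$
\mathbb P(|Z|\ge x)\le2e^{-(1-o(1))x^2/2}. \tag{9}
$$
Hoeffding's inequality gives $\mathbb P(Z_2>2)\le\exp(-n^{1-o(1)})$.

Suppose that $|Z|\le n^{0.45}$ and $Z_2\le2$. The inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ shows that
$$
|\Pi(\zeta)|\le\exp\big((1-\varepsilon)Z^2/2+2\big)\qquad\text{for }|\zeta|=1/(1-\varepsilon).
$$
By Cauchy's estimate, the absolute values of all coefficients of $\Pi$ sum to at most $\varepsilon^{-1}\exp((1-\varepsilon)Z^2/2+2)$. By (9), the expectation of this bound over the event under consideration is $O_\varepsilon(1)$.

The complementary event has probability at most $\exp(-n^{0.9}/3)$. Since $|g_{uv}|\le1$, the inner product is always at most $(D+1)n^{2D}$ in absolute value. For $D\le n^{0.85}$, this event contributes $o(1)$. The expectation in Definition 3 is therefore $O_\varepsilon(1)$. ∎

## 4 Proof of Theorem 2

Minimizing $tI_1+(1-t)I_2$ over $(x,y)$ gives the bracket in the definition of $\mathsf{IT}$. By the minimax theorem,
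$$
\mathsf{IT}=\min_{x,y}\max(I_1,I_2). \tag{10}
$$
Put $\psi=\log(\alpha/\beta)$ and
$$
\Lambda(x,y)=I_2-I_1=\psi x+\gamma y-(\alpha-\beta+\gamma^2/2).
$$
If $\mathsf{IT}>1$, then (10) gives $\Lambda\ge\mathsf{IT}-1$ on the first cloud and $\Lambda\le1-\mathsf{IT}$ on the second. Let $\sigma_u=1$ on $C_1$ and $\sigma_u=-1$ on $C_2$. By Lemma 1(a), w.h.p.
$$
\sigma_u\Lambda(x_u,y_u)\ge(\mathsf{IT}-1)/2\qquad\text{for every }u. \tag{11}
$$

**Part (a).** By (10), there is an open set on which $I_1<1$ and $I_2<1$. By Lemma 1(c) and (4), for every score some swap improves on $C_1$ w.h.p. This applies to the log-likelihood. So the maximum likelihood estimator, which is optimal under the uniform prior, is wrong w.h.p.

**Part (b).** First compute the normalized degree of each vertex,
$$
\frac{\deg u-(n-K)p_2}{\sqrt{d\log n}}=y_u+x_u\sqrt{\frac{\log n}{d}}. \tag{12}
$$
Provisionally assign $u$ to $C_1$ if this is closer to $\gamma$ than to $0$. Then compute profiles relative to the provisional partition, and output the vertices with $\Lambda>0$. This takes two passes over the edges.

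A provisionally misclassified vertex has a profile at distance at least $|\gamma|/4$ from its center. Fix an integer $k$ and distinct vertices $u,v_1,\dots,v_k$. Omit the edges among these vertices. The profiles of the $v_j$ move by $o(1)$, and become independent of each other and of the edges $uv_j$. By the proof of Lemma 1, each is at distance at least $|\gamma|/5$ from its center with probability at most $n^{-c}$. Here $c>0$ does not depend on $k$.

The probability that some vertex has $k$ misclassified neighbors is thus at most $n(np_1n^{-c})^k$. This is $o(1)$ for $k>1/c$. So w.h.p. all computed profiles are within $o(1)$ of the true ones, and (11) shows that the output is correct.

**Part (c).** The clouds project onto $[\gamma-\sqrt2,\gamma+\sqrt2]$ and $[-\sqrt2,\sqrt2]$ in the $y$ coordinate, and these intervals are disjoint. By Lemma 1(a) and (12), w.h.p. the degrees strictly separate the communities. The indicator of $C_1$ is then the unique maximizer of $\gamma\sum_u\chi_u\deg u$ over $\chi\in[0,1]^n$ with $\sum_u\chi_u=K$.

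**Part (d).** Consider the following program in a symmetric matrix $Y$, with $Y_X=\mathbf 1_X\mathbf 1_X^\top$:
$$
\begin{array}{ll}
\text{maximize}& s\sum_{u<v}A_{uv}Y_{uv}+h\sum_uY_{uu}\deg u\\[2pt]
\text{subject to}&Y\succeq\operatorname{diag}(Y)\operatorname{diag}(Y)^\top,\quad \operatorname{tr}Y=K,\quad Y\mathbf 1=K\operatorname{diag}(Y),\\[2pt]
&\max(0,\,Y_{uu}+Y_{vv}-1)\le Y_{uv}\le Y_{uu}\quad\text{for all }u,v.
\end{array}
$$
The first constraint is a linear matrix inequality by the Schur complement.

*A deterministic bound.* Regard a feasible $Y$ as the formal second moments of indicators $\chi_u$. The error indicator of $u$ is $1-\chi_u$ on $C_1$ and $\chi_u$ on $C_2$. Let $(f_{uv})$ be the matrix of formal second moments of the error indicators, and put $f_u=f_{uu}$. The constraints imply
$$
(f_{uv})\succeq0,\qquad0\le f_{uv}\le\min(f_u,f_v),\qquad\sum_u\sigma_uf_u=0,\qquad\sum_u\sigma_uf_{uv}=0\ \text{ for all }v.
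$$
Thus $\sum_{u\in C_i}f_u$ has the same value $F$ for both $i$, and the four block sums of $(f_{uv})$ have a common value $\Phi\ge0$. Moreover, $F=0$ only if $Y=Y_{C_1}$.

For any number $\theta$, define the margins $m_u=\sigma_u(sD_1(u)+h\deg u-\theta)$. Expanding the objective gives
$$
\ell_A(Y)-z_A(C_1)=-\sum_um_uf_u+\frac s2\sum_{u,v}\sigma_u\sigma_vA_{uv}f_{uv}. \tag{13}
$$
Let $B$ be a set of vertices, and put
$$
m_0=\min_um_u,\qquad \bar m_i=\min_{u\in C_i\setminus B}m_u,\qquad F'=\min_{i}\sum_{u\in C_i\setminus B}f_u .
$$
Then
$$
\sum_um_uf_u\ge(\bar m_1+\bar m_2)F'+2m_0(F-F').
$$
For either $i$, we have $\Phi=\sum_{v\in C_i}\sum_{u\in C_1}f_{uv}$. Using $f_{uv}\le f_v$ for $v\notin B$ and $f_{uv}\le f_u$ for $v\in B$ gives $\Phi\le KF'+|B|F$.

Let $\bar A$ be the block-constant matrix with entries $p_1,p_2,q$, and put $\Gamma=\max\{0,\,sK(p_1+p_2-2q)/2\}$. In the last term of (13), $\bar A$ contributes at most $\Gamma\Phi/K$. Since $(f_{uv})$ is PSD with trace $2F$, the matrix $A-\bar A$ contributes at most $|s|\,\|A-\bar A\|F$. Altogether,
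$$
\ell_A(Y)-z_A(C_1)\le-\Big[\min(2m_0,\ \bar m_1+\bar m_2-\Gamma)-\frac{\Gamma|B|}K-|s|\,\|A-\bar A\|\Big]F. \tag{14}
$$
It suffices to show that the bracket is positive. We use the following bound [28, Theorem 5.2]: if edges are independent with probabilities at most $p=\Omega(\log n/n)$, then $\|A-\mathbb EA\|=O(\sqrt{np})$ w.h.p. Note also that $\|\bar A-\mathbb EA\|\le1$.

*The unbalanced model.* Take $s=\psi/\log n$ and $h=\gamma/\sqrt{d\log n}$. Choose $\theta$ so that $m_u=\sigma_u\Lambda(x_u,y_u)+o(1)$. By (11), $m_0$ is bounded below by a positive constant.

Let $B$ contain the vertices whose profiles are more than $\eta$ from their centers. By Lemma 1(b), $|B|=o(K)$. We also have
$$
\bar m_1+\bar m_2\ge\psi(\alpha-\beta)+\gamma^2-O(\eta),\qquad\Gamma\to\psi(\alpha-\beta)/2 .
$$
For small $\eta$, the minimum in (14) is therefore at least a positive constant. Finally,
$$
|s|\,\|A-\bar A\|=O(\sqrt d/\log n)=O(\mathsf{SNR}^{-1/2}).
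$$
The bracket is positive once $\mathsf{SNR}$ is large enough.

*The equal-size model.* Here $K=n/2$, $p_i=\alpha_i\log n/n$ and $q=\beta\log n/n$. Use the profiles $(D_1(u),D_2(u))/\log n$. Their rate functions $I_1,I_2$ are those of independent Poisson pairs with means $(\alpha_1/2,\beta/2)$ and $(\beta/2,\alpha_2/2)$. Lemma 1, (10), and (11) hold with the same proofs, with $\mathsf{IT}$ as defined in [7] and
$$
\Lambda(x,y)=\psi_1x-\psi_2y-\tfrac12(\alpha_1-\alpha_2),\qquad\psi_i=\log(\alpha_i/\beta).
$$
Take $s=(\psi_1+\psi_2)/\log n$ and $h=-\psi_2/\log n$, and choose $\theta$ and $B$ as before. Up to $O(\eta)$, the sum $\bar m_1+\bar m_2$ equals
$$
\tfrac12\psi_1(\alpha_1-\beta)+\tfrac12\psi_2(\alpha_2-\beta)>0.
$$
This exceeds $sK(p_1+p_2-2q)/2$ by $(\psi_1-\psi_2)(\alpha_1-\alpha_2)/4>0$. So the minimum in (14) is again at least a positive constant. Now $|s|\,\|A-\bar A\|=O(1/\sqrt{\log n})$, and the bracket is positive w.h.p. ∎

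## 5 Discussion

The geometric analysis of [7] shows that a successful objective must separate the clouds of degree profiles. Our results identify a second requirement: the advantage of the planted community must exceed the density that can be hidden from low-degree polynomials. Per vertex, these quantities have orders $\log n$ and $\sqrt d$. With equal communities, $\sqrt d$ is negligible and the likelihood objective works. When $K\ll n/\log n$ and $|\gamma|<\sqrt8$, no score meets both requirements.

Theorem 1 concerns optimality of the planted point. It does not cover post-processing, constraints built from the graph, or programs whose auxiliary variables simulate a multi-stage algorithm. By Theorem 2(b), no lower bound can cover all such procedures. We also assumed that the score is invariant under relabeling. Theorem 3 does not need this assumption, but we do not know how to remove it from Theorem 1.

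Two quantitative questions remain. The exponent $1/6$ comes from the degree bound in Lemma 2, which we did not optimize. In the window $K=\Theta(n/\log n)$, Theorem 1 and Theorem 2(d) leave a constant-factor gap in $\mathsf{SNR}$, so the exact threshold of the best small relaxation is open there.
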